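# Restricted Optimization Queries on Polynomially Bounded Integer Data: From Storage Exponent n/2 to n/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be the maximum of $K$ affine functions on $\mathbb R^n$, bounded from below. Suppose that $n$ is fixed and that all data are integers bounded by a polynomial in $K$. We show that, after polynomial preprocessing, storage $O(K^{\lceil n/3\rceil+\varepsilon})$ suffices to evaluate $f$ in time $O(K^\varepsilon)$ and to minimize $f$ outside any convex polyhedron with $M$ facets in time $O(MK^\varepsilon)$. The classical storage exponent is $\lceil n/2\rceil$. For such data the same improvement holds for exact nearest neighbor search, and the exponent for linear programming queries in $\mathbb R^d$ drops from $\lfloor d/2\rfloor$ to $\lfloor (d+1)/3\rfloor$. These bounds follow from a covering theorem for halfspaces containing few of the given integer points. We prove that the exponent of the covering theorem is best possible.

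**Key words:** Forbidden regions, Piecewise linear programs, Linear programming queries, Nearest neighbors, Shallow halfspaces

## 1. Introduction

Nickel and Schöbel [14] study the minimization of a convex piecewise linear function outside a forbidden region. Their algorithms work on the subdivision of space into the cells where the function is linear. For higher dimensions they observe that enumerating all candidate points is unsuitable, and they turn to linear programs on the facets of the region. These programs all involve the same function. It is therefore natural to ask how much of the subdivision must be stored in order to solve each of them quickly.

For $K$ affine pieces in $\mathbb R^n$ the subdivision can have of the order of $K^{\lceil n/2\rceil}$ faces [13], and this exponent governs the known methods. Clarkson [4] answers nearest neighbor queries in logarithmic time with storage $O(K^{\lceil n/2\rceil+\varepsilon})$. With storage $S$, linear programming queries in $\mathbb R^d$ take time about $K/S^{1/\lfloor d/2\rfloor}$, see [2, 11, 12]. To our knowledge no published method achieves query time $K^\varepsilon$, for every $\varepsilon>0$, with a smaller exponent. This is so even for integer data, apart from tables whose exponent grows with the length of the numbers.

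In the other direction, squaring the equation of a line turns point-line incidences into halfspace incidences in $\mathbb R^5$, which indicates that the classical exponent is right for $d=5$, see [3, 6]. A recent near-linear algorithm for Euclidean spanning trees in $\mathbb R^3$ [7] overcomes a related barrier by replacing individual queries with tests on groups of points.

We show that for integer data of polynomial size the factor $1/2$ in the exponent can be replaced by $1/3$. The reason can be seen in a smooth model. Regard the constraints as points of a manifold. A nonnegative linear function that vanishes at one of these points also vanishes on the tangent space there. On a curve each contact thus imposes two linear conditions, and this is the source of the factor $1/2$. But isolated contacts can be stored separately. If the contacts are not isolated, the constraints fill at least a surface, and each contact imposes three conditions.

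Counting tangent spaces in this way is classical. It occurs in Terracini's lemma and in Perles' problem on neighborly manifolds, see [10]. Our task is to make the count valid for finite sets without any smoothness.

### 1.1. THE MODEL

Let $f=\max\{f_1,\dots,f_K\}$ be bounded from below, with affine functions $f_i$ on $\mathbb R^n$. The restricted problem of [14] is

$$\text{(ROL)}\qquad \min\{f(x): x\notin \operatorname{int}(R)\}.$$

The function $f$ is preprocessed once. A query is a convex polyhedron $R$ described by $M$ linear inequalities. All coefficients are integers of absolute value at most $K^c$. The numbers $n$, $c$ and $\varepsilon>0$ are fixed, and arithmetic on $O(\log K)$ bits takes unit time.

We obtain query time $O(MK^\varepsilon)$ with the following storage exponents, up to $\varepsilon$. They do not depend on $c$.

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | general |
|---|---|---|---|---|---|---|---|---|
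| classical | 2 | 2 | 3 | 3 | 4 | 4 | 5 | $\lceil n/2\rceil$ |
| Theorem 4 | 1 | 2 | 2 | 2 | 3 | 3 | 3 | $\lceil n/3\rceil$ |

The preprocessing time is a polynomial in $K$ whose degree depends on $n$, $c$ and $\varepsilon$.

Section 2 provides the tools for counting. Section 3 proves the covering theorem and shows that its exponent is optimal. Section 4 derives the algorithms, and Section 5 lists what remains open.

## 2. The concept of dimension and hulls

The proof passes to subsets many times and loses a small power each time. We use coarse pseudofinite dimension [1, 9] to keep track of these losses.

An *instance* consists of an integer $N$, two sets $A,X$ of integer vectors of a fixed length with entries in $[-N,N]$, and a set $\Gamma\subseteq X\times A$. Fix a sequence of instances with $N\to\infty$. Consider an algorithm that reads the instance and a tuple of fixed length from $\{0,\dots,N\}$, runs in time polynomial in $N$, and answers yes or no. It defines a relation on $\{0,\dots,N\}$. We work in a nonprincipal ultraproduct of the sets $\{0,\dots,N\}$ with these countably many relations.

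A *parameter* is a finite tuple from the ultraproduct, and $uv$ denotes concatenation. Rational numbers always have numerators and denominators bounded by some fixed power of $N$. Hence rational vectors, matrices, subspaces and polytopes with boundedly many facets are coded by parameters.

A set is *$C$-definable* if it arises from one of our relations by substituting the parameter $C$, called the *base*. Quantification and counting can be done by enumeration, so they preserve definability. A parameter $u'$ is a *copy of $u$ over $C$* if $u$ and $u'$ lie in the same $C$-definable sets.

Let $\lg t$ be the standard part of $\log t/\log N$. For $t'>0$ we write $t\lesssim t'$ if $t\le N^\eta t'$ for every real $\eta>0$. Exponents are ordinary rational numbers. Powers of $N$ are rounded to powers of two, which affects constant factors only. The *dimension* of $u$ over $C$ is

$$\delta(u|C)=\inf\{\lg|S| : S \text{ is $C$-definable and } u\in S\}.$$

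The following facts are standard, see [1, Section 2] and [9].

LEMMA 1.

1. *$\delta(uv|C)=\delta(u|C)+\delta(v|uC)$.*
2. *Every nonempty $C$-definable set $S$ contains some $u$ with $\delta(u|C)=\lg|S|$. For all $u,v$ there is a copy $u'$ of $u$ over $C$ with $\delta(u'|vC)=\delta(u|C)$.*
3. *Countably many definable sets have a common element if any finitely many of them do. In particular, if $u'$ is a copy of $u$ over $C$, then for each $v$ there is a $v'$ such that $u'v'$ is a copy of $uv$ over $C$.*

In the last situation we say that *moving $u$ to $u'$* takes $v$ to $v'$. Moving preserves all dimensions. Put

$$I(u;v|C)=\delta(u|C)-\delta(u|vC).$$

By Lemma 1 this quantity is symmetric and nonnegative and obeys the chain rule, like mutual information. If it is zero, $u$ and $v$ are *independent* over $C$. A *fresh copy* over $C$ is a copy that is independent over $C$ of all parameters introduced so far.

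LEMMA 2. *Let $\pi(a)$ be a rational vector with two coordinates that is a $C$-definable function of $a$. There is a $C$-definable linear order on all tuples of the length of $a$ with the following properties.*

1. *If $p\le w\le q$ are copies of $a$ over $C$, then $\pi(w)=\alpha\pi(p)+\beta\pi(q)$ with $0\le\alpha,\beta\lesssim1$.*
2. *Let $\lambda$ be a linear form with $\lambda(\pi(a))\le\gamma$, where $\gamma>0$. Then $\lambda(\pi(a'))\lesssim\gamma$ holds for all copies $a'\le a$ or for all copies $a'\ge a$.*
3. *Over every base containing $C$ there are fresh copies $a^-\le a\le a^+$ of $a$.*

*Proof.* If $\pi(a)=0$, any definable order satisfies 1 and 2. Otherwise assume $\pi_1(a)\ne0$ and order the tuples by the slope $\pi_2/\pi_1$. Ties are broken lexicographically, and tuples without a slope come first. On the copies of $a$ the values of $\pi_1$ have the same sign, and their ratios are $\lesssim1$. This gives 1 and 2.

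For 3, take an independent copy $a'$, say with $a'\le a$. Moving $a'$ to $a$ takes $a$ to an independent copy on the other side. Finally replace both copies by fresh copies over $a$ and the base. □

Let $U=[-1,1]^D$, and let $\tau=N^{-s}$ for some $s>0$. A *body* is a full-dimensional polytope in $\mathbb R^D$ that is symmetric about the origin and coded by a parameter. Put $\|x\|_F=\max_{u\in F}|\langle x,u\rangle|$ and $\|x\|=\|x\|_U$. For bodies $G\subseteq F$ and $x\neq 0$ we have the elementary estimate

$$\operatorname{vol}G\lesssim \frac{\|x\|_G}{\|x\|_F}\operatorname{vol}F.\tag{1}$$

From now on a parameter may determine a vector through a $C$-definable function. We use the same letter for the parameter and its vector.

DEFINITION 1. Let $b\in U$. A $C$-definable body $F\supseteq\tau U\cup\{b\}$ is a *hull of $b$ over $C$* if for every $\eta>0$ there is a $\theta>0$, called a *modulus* for $\eta$, with the following property. Every body $G\supseteq\tau U\cup\{b\}$ with $I(b;G|C)\le\theta$ satisfies $F\subseteq N^\eta G$.

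LEMMA 3.

1. *For $b\in U$ and any $v$ there is a body $F$ that is independent of $bv$ over $C$ and is a hull of $b$ over $CF$.*
2. *Let $F$ be a hull of $b$ over $C$ and $\theta$ a modulus for $\eta$. Let $b_1,\dots,b_D$ be copies of $b$ over $C$ with $I(b_i;b_1\dots b_{i-1}|C)\le\theta$. Then*
$$F\subseteq N^{(2D+1)\eta}\Big(\tau U+\sum_i[-1,1]\,b_i\Big).$$

*Proof.* ad 1) Every body $G$ with $\tau U\subseteq G\subseteq U$ satisfies $G\subseteq G^*\subseteq(2D+1)G$ for some parallelepiped $G^*$ from one fixed definable family. To obtain $G^*$, take $D$ vectors of $G$ with largest determinant, double them, and round to multiples of $\tau/D$.

Consider the members $F$ of this family that contain $\tau U\cup\{b\}$. For $\theta\ge0$, the condition $I(b;F|C)\le\theta$ says that every $CF$-definable set $S$ containing $b$ has $\lg|S|\ge\delta(b|C)-\theta$. This is a countable conjunction of definable conditions on $F$. By Lemma 1.3, $\lg\operatorname{vol}F$ attains its minimum among the $F$ with $I(b;F|C)=0$. Fix a minimizer.

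Suppose that some $\eta$ has no modulus over $CF$. For each $\theta>0$ take a body $G$ violating the condition. The body $(F\cap G\cap U)^*$ shares information at most $\theta$ with $b$ over $C$. By (1) its volume is $\lesssim N^{-\eta}\operatorname{vol}F$. Lemma 1.3 gives such a member of the family with information zero, contrary to minimality. Hence $F$ is a hull. Finally replace $F$ by a fresh copy over $bC$.

ad 2) Use the norm with unit ball $F$. We choose $u_1,\dots,u_D$, each at distance more than $N^{-2\eta}$ from the span $W$ of its predecessors. If a corner of $\tau U$ has this distance, we take it as $u_i$.

Otherwise $G=F\cap(W+N^{-2\eta}F)$ contains $\tau U$, is definable from $Cb_1\dots b_{i-1}$, and satisfies $F\not\subseteq N^\eta G$. Then $b_i\notin G$, and we take $u_i=b_i$.

The $u_i$ lie in $F$, and their determinant has absolute value $\gtrsim N^{-2D\eta}\operatorname{vol}F$. Cramer's rule gives the claim. □

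## 3. Covering shallow halfspaces

For a set $A$ of vectors put $T(x)=\{a\in A:\langle x,a\rangle\le0\}$. The following theorem is our main result.

THEOREM 1. *Fix $D\ge3$ and $\varepsilon>0$, and let $\kappa=\lfloor D/3\rfloor$. Let $A,X\subseteq\{-N,\dots,N\}^D$, and suppose that $|T(x)|\le k$ for all $x\in X$. In time polynomial in $N$ one can compute a family $\mathcal S$ of nonempty subsets of $A$ such that*

*(a) $|S|=O(kN^\varepsilon)$ for all $S\in\mathcal S$,*

*(b) $\sum_{S\in\mathcal S}|S|^\kappa=O(|A|^\kappa N^\varepsilon)$,*

*together with, for each $x\in X$, a list of $O(N^\varepsilon)$ members of $\mathcal S$ that cover $T(x)$.*

We first prove a version for a single pair of parameters $(x,a)$. When a parameter $c$ is added to the base $C$, we define

$$\text{gain}=I(a;c|C),\qquad \text{price}=I(x;c|aC),\qquad \text{split}=I(a;c|xC).$$

Informally, the set of possible $a$ shrinks by the factor $N^{\text{gain}}$. Each $a$ lies in about $N^{\text{price}}$ of the new sets, and each $x$ needs about $N^{\text{split}}$ of them. All three quantities add up over successive extensions, and $\text{gain}+\text{price}=I(xa;c|C)$.

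DEFINITION 2. Let $\gamma>0$ be $C$-definable. The pair $(x,a)$ is *$\varepsilon$-settled over $C$* if some copy $a'$ of $a$ over $C$ satisfies $I(a';x|C)\le\varepsilon$ and $\langle x,a'\rangle\lesssim\gamma$.

THEOREM 2. *Let $D\ge0$ and $\kappa=\lfloor D/3\rfloor$. Suppose that $x$ and $a$ determine over $C$ rational vectors with $D$ coordinates, and that $\langle x,a\rangle\le\gamma$. For every $\varepsilon>0$ there is a $c$ such that $(x,a)$ is $\varepsilon$-settled over $Cc$ and*

$$\text{split}\le\varepsilon,\qquad \text{gain}+\text{price}\le\kappa\cdot\text{gain}+\varepsilon .$$

The next two lemmas correspond to the curve and the surface of the introduction. Distances between the vectors $x$ are measured with $\|\cdot\|$, and $|\cdot|$ is the maximum norm.

LEMMA 4. *Let $m=D-2\ge1$, $a\in U$, $\|x\|\le1$ and $\langle x,a\rangle\le\gamma\le1$. Suppose that $x$ has copies $x_1,\dots,x_m$ over $aC$, each at distance more than $\tau$ from the span of its predecessors. Then for every $\varepsilon>0$ there is a $c$, with price and split at most $D^4s$, such that $(x,a)$ is $\varepsilon$-settled over $Cc$.*

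*Proof.* The matrix with rows $x_1,\dots,x_m$ has an $m\times m$ minor of absolute value $\gtrsim\tau^m$. For a vector $u$, let $\bar u$ consist of the $m$ coordinates belonging to this minor and $\pi(u)$ of the other two.

Order the tuples as in Lemma 2. Write the rank of $a$ in base $N^\theta$, where $\theta\le\varepsilon$ will be chosen later. Let $r_1,r_2,\dots$ be the digits, leading digit first. These are finitely many $C$-definable functions of $a$, and together they determine $a$. Let $\ell$ consist of the vectors $x_1,\dots,x_m$ rounded to multiples of $\tau^D$. Then $\delta(\ell|C)\le D^3s$.

We construct bases $C_0=C\ell,C_1,\dots$. The base $C_j$ contains $r_1,\dots,r_j$ and defines a matrix $L$ with

$$|\bar a-L\pi(a)|\le\omega.\tag{2}$$

Initially $L=0$ and $\omega=1$. We stop as soon as some pair $(x_i,a)$ is $\varepsilon$-settled. This happens at the latest when all digits have been added.

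If we do not stop at $C_j$, we pass to $C_j^+=C_jr_{j+1}$. Call this step *branching* if $\delta(r_{j+1}|x_iC_j)>0$ for all $i$. If it is not branching, we put $C_{j+1}=C_j^+$.

*Claim.* In a branching step we have $\gamma\le\omega$. Moreover, (2) holds with $\tau\omega$ in place of $\omega$ for a new matrix that is independent of $ax_1\dots x_m$ over $C_j^+$.

To prove this, take a fresh copy $v_i\ge a$ of $a$ over $x_iC_j$ for each $i$. Its digit $r_{j+1}$ differs from that of $a$, since a common digit would contradict independence. Take a fresh copy $w\ge a$ of $a$ over $C_j^+$. Then $a\le w\le v_i$. Moving $a$ to $w$ over $C_j^+$ takes $x_i$ to some $y_i$, which we replace by a fresh copy over $wC_j^+$. We have

$$\langle x_i,v_i\rangle\le\gamma,\qquad\langle y_i,w\rangle\le\gamma,\qquad\|y_i-x_i\|\lesssim\tau^D,$$

the last because $\ell$ belongs to the base.

Each of the pairs $(y_i,a)$, $(y_i,v_i)$ and $(x_i,w)$ consists of a copy of $x_i$ and a copy of $a$ over $C_j$. Its members are independent over $C_j^+$, so they share information at most $\theta$ over $C_j$. Since $(x_i,a)$ is not settled, none of the three scalar products is $\lesssim\gamma$. In particular they are positive.

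By Lemma 2 there are $0\le\alpha,\beta\lesssim1$ such that $u=\alpha a+\beta v_i-w$ satisfies $\pi(u)=0$. Inequality (2) holds for $a$, $v_i$ and $w$, so $|u|\lesssim\omega$. Also $\langle y_i,u\rangle\ge-\gamma$. Therefore

$$\langle x_i,w\rangle=\alpha\langle x_i,a\rangle+\beta\langle x_i,v_i\rangle-\langle y_i,u\rangle+\langle y_i-x_i,u\rangle\lesssim\gamma+\tau^D\omega .$$

The left side is not $\lesssim\gamma$. It follows that $\gamma<\langle x_i,w\rangle\lesssim\tau^D\omega$ for all $i$, and so $\gamma\le\omega$.

Inverting the minor gives a matrix $L'$, defined by $x_1,\dots,x_m$, with $|\bar w-L'\pi(w)|\lesssim\tau^2\omega$. It is independent of $w$ over $C_j^+$. Move $w$ to $a$ and replace the image of $L'$ by a fresh copy over $aC_j^+$. This proves the claim. In a branching step we add the new matrix to obtain $C_{j+1}$.

By the claim there are at most $1-(\lg\gamma)/s$ branching steps. Choose $\theta$ so that $\theta$ times this number is at most $D^3s$.

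It remains to estimate price and split. Let $J$ be the stopping index, and put

$$g_j=\delta(r_{j+1}|r_1\dots r_jx_iC),\qquad g_{ij}=\delta(r_{j+1}|x_iC_j).$$

The number $g_j$ does not depend on $i$, since the $x_i$ are copies of $x$ over $aC$. By induction, the matrices in $C_j$ are jointly independent of $ax_1\dots x_m$ over $C\ell r_1\dots r_j$. They can therefore be omitted from the base in $g_{ij}$, and

$$\sum_{j<J}(g_j-g_{ij})=I(r_1\dots r_J;\ell|x_iC)\le D^3s .$$

All terms of this sum are nonnegative. In a step that is not branching, some $g_{ij}$ is zero. In a branching step we use $g_j\le\theta$. Hence $\sum_{j<J}g_j\le(m+1)D^3s$.

For the settled pair $(x_i,a)$, the extension from $C$ to $C_J$ thus has split at most $(m+2)D^3s=D^4s$. Its price is at most $\delta(\ell|C)$, because the digits are functions of $a$. Moving $x_i$ to $x$ over $aC$ completes the proof. □

LEMMA 5. *Assume Theorem 2 for $D-3$. Let $a\in U$, $\|x\|\le1$ and $|\langle x,a\rangle|\le\tau$, and suppose that $(x,a)$ is not $(D+1)s$-settled over $C$. Suppose that $x$ is within distance $\tau$ of a subspace $V$ of dimension at most $D-3$ that is independent of $x$ over $aC$. Then for every $\zeta>0$ there are a parameter $c$ and a $Cc$-definable body $Z\ni a$ with*

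$$\|x\|_Z\le N^\zeta\tau,\qquad\text{split}\le\zeta,\qquad\text{price}\le(\kappa-1)\cdot\text{gain}+\zeta .$$

*Proof.* The induction hypothesis can be applied only over a base containing $V$, and $V$ depends on $a$. An extremal choice will remove this dependence.

*Step 1: A largest piece.* An *$\eta$-piece* is a triple $(e,b,F)$ such that $b$ is a copy of $a$ over $C$, the body $F$ is a hull of $b$ over $Ce$, and

$$I(a;e|xC)\le\eta,\qquad a\in N^\eta F,\qquad\|x\|_F\le N^\eta\tau .$$

Its *size* is $\delta(b|Ce)$. Let $\mu(\eta)$ be the supremum of the sizes of $\eta$-pieces. This is nondecreasing in $\eta$. Let $\mu$ be its limit for $\eta\to0$.

Suppose that $c$ has split at most $\eta$ and defines a body $Z\supseteq\tau U\cup\{a\}$ with $\|x\|_Z\le N^\eta\tau$. Adding a hull of $a$ that is independent of $xa$ over $Cc$ gives a $2\eta$-piece. Thus

$$\delta(a|Cc)\le\mu(2\eta).\tag{3}$$

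Apply this with $c$ the vector $x$ rounded to multiples of $\tau$ and $Z=\{u\in U:|\langle c,u\rangle|\le(D+1)\tau\}$. We obtain $\mu\ge\delta(a|C)-Ds$.

Fix $\xi>0$, small compared with $\zeta$ and $s$. Choose $\eta\le\xi$ with $\mu((4D+8)\eta)\le\mu+\xi$. Choose an $\eta$-piece $(e,b,F)$ of size $\sigma\ge\mu-\xi$, and let $\theta\le\eta$ be a modulus of $F$ for $\eta$. Replace $b$ by a fresh copy over $Ce$, and write $\hat x=xe$.

*Step 2: Using the smaller dimension.* We extend the base $C_0=CaV$ to a base $C^*$ that defines a hull $F^*$ of $b$ with $\|x\|_{F^*}\le N^{3\eta}\tau$, such that

$$I(b;C^*|\hat xC_0)\le\theta,\qquad I(\hat xb;C^*|C_0)\le(\kappa-1)\,I(b;C^*|C_0)+\theta.\tag{4}$$

We maintain a body $G\supseteq\tau U\cup\{b\}$ that is definable over the current base, starting with $G=U$. While $\|x\|_G>N^{2\eta}\tau$, we perform the following round.

Let $x_V$ be a point of $V$ nearest to $x$. Then $\langle x_V,b\rangle\le2N^\eta\tau$. In a basis of $V$ this is a scalar product of vectors with $D-3$ coordinates. Apply Theorem 2 to the pair $(\hat x,b)$ with these vectors, the threshold $2N^\eta\tau$ and a small accuracy $\theta'$. Over the extended base we obtain a copy $b'$ of $b$ that shares information at most $\theta'$ with $\hat x$ and satisfies $\langle x,b'\rangle\lesssim N^\eta\tau$.

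As long as the accumulated split is at most $\theta$, we have $\delta(b'|xC)\ge\sigma-\theta-\theta'$. Hence $I(b';x|C)\le(D+1)s$. Since $(x,a)$ is not settled, $\langle x,b'\rangle>0$.

Moving $b'$ to $b$ takes $x$ to some $y$, which we replace by a fresh copy over $b$ and the base. Then $y$ shares information at most $\theta'$ with $\hat xb$. Add $y$ to the base and intersect $G$ with the slab $|\langle y,\cdot\rangle|\le N^{3\eta/2}\tau$. This slab contains $b$ and $\tau U$.

Like $x$, the vector $y$ exceeds $N^{2\eta}\tau$ somewhere on the old $G$. By (1) each round multiplies the volume by a factor $\lesssim N^{-\eta/2}$. So there are at most $2Ds/\eta$ rounds, and (4) holds if $\theta'$ is small enough. At the end, Lemma 3 adds a hull $F^*$ of $b$ that is independent of $\hat xb$. It lies in $N^\eta G$, as required.

*Step 3: Comparing sizes.* By (4) and the freshness of $b$,

$$\delta(b|\hat xC^*)\ge\sigma-\theta.\tag{5}$$

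In particular $I(b;F^*|Ce)\le\theta$. Hence $F\subseteq N^\eta F^*$ and $a\in N^{2\eta}F^*$. A fresh copy of $(C^*,b,F^*)$ over $\hat xC$ is therefore a $3\eta$-piece. Indeed, its hull still contains $N^{-\eta}F$, and it shares no more information with $a$ over $xC$ than $e$ does. Consequently

$$\delta(b|C^*)\le\mu+\xi\le\sigma+2\xi.\tag{6}$$

*Step 4: The extension.* Let $c=b_1\dots b_D$ consist of successive fresh copies of $b$ over $\hat xC^*$. By (5), Lemma 3.2 applies to them over $Ce$. Thus

$$Z=N^{(2D+2)\eta}\Big(\tau U+\sum_i[-1,1]\,b_i\Big)$$

contains $a$. All $b_i$ lie in $F$, so $\|x\|_Z\le N^{(2D+4)\eta}\tau$.

Inequality (5) gives $\delta(c|\hat xC^*)\ge D(\sigma-\theta)$, while $\delta(c|Ce)\le D\sigma$. Since $C^*$ contains $a$,

$$\text{split}\le I(a;e|xC)+I(a;c|\hat xC)\le\eta+D\theta .$$

Now (3) yields $\delta(a|Cc)\le\sigma+2\xi$, that is,

$$\text{gain}\ge\delta(a|C)-\sigma-2\xi .$$

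By (5) and (6) we have $I(x;c|C^*)\le D(2\xi+\theta)$. By (5) we also have $I(b;C^*|C_0)\le\delta(a|C)-\sigma+\theta$. Using the independence of $V$ and (4), we get

$$\text{price}\le I(x;C^*|C_0)+I(x;c|C^*)\le(\kappa-1)\big(\delta(a|C)-\sigma+\theta\big)+\theta+D(2\xi+\theta).$$

All error terms are $O(\xi)$, so the lemma follows for small $\xi$. □

*Proof of Theorem 2.* We use induction on $D$. For $D\le2$, parts 2 and 3 of Lemma 2 show that the pair is already settled.

Let $D\ge3$ and $x\neq0$. Choose $s$ with $D^4s\le\varepsilon/2$. Fix a small definable cube $Q$ with $\|x\|_Q\le\gamma$. As in the ellipsoid method, we maintain a body $E\supseteq Q\cup\{a\}$ and decrease its volume. The body is definable over the current base, again called $C$. Initially it is a large cube. Let $\zeta\le s/4$ be small.

In each round we choose definable linear coordinates in which $E\subseteq U\subseteq DE$, transforming $x$ dually. We divide $x$ and $\gamma$ by a power of $N$ so that $N^{-\zeta}\le\|x\|\le1$. If the pair is $\varepsilon$-settled we stop. Otherwise there are three cases.

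*Case 1: $\gamma>\tau$ or $\langle x,a\rangle<-\tau$.* Add the vector $a$, rounded to multiples of $\tau$, to the base. Every copy $a'$ now satisfies $\langle x,a'\rangle\le\langle x,a\rangle+\tau\le2\gamma$, so the pair is settled. The price is zero and the split is at most $Ds$.

In the other cases $\gamma\le\tau$ and $|\langle x,a\rangle|\le\tau$. Choose copies of $x$ over $aC$ for as long as possible, each at distance more than $\tau$ from the span of the earlier ones.

*Case 2: We find $D-2$ copies.* Lemma 4 settles the pair with price and split at most $\varepsilon/2$.

*Case 3: We find fewer.* All copies of $x$ over $aC$ are within distance $\tau$ of the span $V$ of those found. This remains true if we replace $V$ by a fresh copy over $aC$. Apply Lemma 5 and replace $E$ by $E\cap\operatorname{conv}(Z\cup Q)$. On this body $|\langle x,\cdot\rangle|\le N^\zeta\tau$. By (1) the volume is multiplied by a factor $\lesssim\tau^{1/2}$. We begin another round.

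Since $E$ always contains $Q$, the number of rounds is bounded independently of $\zeta$. Choose $\zeta$ so that the errors from Case 3 add up to at most $\varepsilon/2$. The total split is then at most $\varepsilon$, and the total price is at most $(\kappa-1)\cdot\text{gain}+\varepsilon$. □

*Proof of Theorem 1.* We may assume $k=\max_x|T(x)|$ and that $N$ is large. Let $\Gamma$ be a nonempty set of pairs $(x,a)$ with $x\in X$ and $a\in T(x)$. Put $\Gamma(x)=\{a:(x,a)\in\Gamma\}$, and call $x$ *active* if $\Gamma(x)\ne\emptyset$.

Fix $\eta>0$. A set $S$ *serves* an active $x$ if $|S\cap\Gamma(x)|\ge N^{-2\eta}|\Gamma(x)|$. A nonempty $S\subseteq A$ is *good* if $|S|\le kN^{3\eta}$ and $S$ serves at least the fraction $N^{-(\kappa+2)\eta}(|S|/|A|)^\kappa$ of the active $x$.

We claim that there is a finite list of polynomial algorithms such that, in every instance with large $N$, one of them defines a good set from some parameter. If not, choose for each $j$ an instance with $N\ge j$ on which the first $j$ algorithms fail. Form the ultraproduct of these instances.

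Choose an active $x$ of largest possible dimension, and then $a\in\Gamma(x)$ with $\delta(a|x)=\lg|\Gamma(x)|$. Apply Theorem 2 with empty base, $\gamma=1/N$ and accuracy $\eta$. The copy $a'$ in Definition 2 lies in $T(x)$, because $\langle x,a'\rangle$ is an integer. Hence $\delta(a|c)\le\lg k+\eta$.

Take a $c$-definable set $S\subseteq A$ containing $a$ with $\lg|S|\le\delta(a|c)+\eta$. The bound on the split shows that $S$ serves $x$. Furthermore

$$\delta(x)-\delta(x|c)\le\text{gain}+\text{price}\le\kappa\,(\lg|A|-\lg|S|+\eta)+\eta .$$

The set of all vectors served by $S$ is $c$-definable and contains $x$. So $S$ is good. By Łoś's theorem one fixed algorithm then defines a good set in infinitely many of the chosen instances, a contradiction.

Thus a good set can be found in polynomial time by trying all parameters. Start with all pairs $(x,a)$ such that $a\in T(x)$. Repeatedly add a good set $S$ to $\mathcal S$, and remove its elements from $\Gamma(x)$ for all $x$ that it serves. Each $x$ is served $O(N^{2\eta}\log N)$ times.

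Consider a phase in which the number of active $x$ stays between two consecutive powers of two. Counting services shows that the sets chosen in this phase satisfy

$$\sum(|S|/|A|)^\kappa=O(N^{(\kappa+4)\eta}\log N).$$

There are $O(\log N)$ phases, so a small $\eta$ gives the theorem. □

The following example extends the squaring construction of [6] from lines to graphs of polynomials. It shows that $\kappa$ cannot be replaced by any smaller number in Theorem 1, even when $N$ is polynomial in $|A|$.

EXAMPLE 1. Let $P$ be a large integer, $\beta>0$ small, $\Lambda=\lceil P^\beta\rceil$ and $q=\kappa\Lambda$. Let $A$ consist of the vectors

$$(y^2,\ y,\ yt,\dots,yt^{\kappa-1},\ 1,\ t,\dots,t^{2\kappa-2})$$

for integers $1\le t\le q$ and $0\le y\le\kappa q^\kappa P$. They have $3\kappa\le D$ coordinates, and we pad them with zeros. For each polynomial $p$ of degree less than $\kappa$ with coefficients in $\{1,\dots,P\}$, the expression $(y-p(t))^2$ is an integer linear form $x$ in these coordinates. The set $T(x)$ is the graph of $p$, so $k=q$. We may take $N=P^3$.

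Suppose that every graph is covered by $\Lambda$ sets of size at most $k\Lambda$. One of them contains $\kappa$ points of the graph, and these points determine $p$. Each set can play this role for at most $(k\Lambda)^\kappa$ polynomials. So the family has at least

$$P^\kappa/(k\Lambda)^\kappa=|A|^{\kappa-O(\beta)}$$

members. Since $\beta$ is arbitrary, (b) cannot hold for all $\varepsilon$ with a smaller exponent.

COROLLARY. *Fix $t$. If $A,X\subseteq\{-N,\dots,N\}^D$ and no $t$ vectors of $A$ lie together in $T(x)$ for $t$ different $x\in X$, then*

$$\sum_{x\in X}|T(x)|=O\big((|X|+|A|^\kappa)N^\varepsilon\big).$$

*Proof.* Treat the $x$ with $k/2<|T(x)|\le k$ together, for each power of two $k$. Let $\Lambda$ bound the factors $O(N^{\varepsilon'})$ in Theorem 1, where $\varepsilon'$ is small. The values $k\le4t\Lambda$ contribute $O(\Lambda|X|)$.

For larger $k$, assign each $x$ to a set $S$ containing at least $k/(2\Lambda)$ elements of $T(x)$. Counting $t$-element subsets shows that $S$ receives $\Lambda^{O(t)}$ vectors $x$. Each contributes at most $2\Lambda|S|$, and (b) completes the proof. □

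For points and halfspaces in $\mathbb R^d$ we have $D=d+1$. On polynomially bounded integer data the corollary thus lowers the exponent in the bound $O(|X|+|A|^{\lfloor d/2\rfloor})$ of Chan and Har-Peled [3] to $\lfloor(d+1)/3\rfloor$, up to the factor $N^\varepsilon$. Example 1 shows that this exponent is optimal.

## 4. Solution of the query problems

Theorem 1 takes the place of the decomposition into cells used in [4, 11]. The query procedure follows Clarkson's method of collecting violated constraints [5]. See [2] for its use in linear programming queries.

THEOREM 3. *Fix $d\ge2$, $c$ and $\varepsilon>0$. Let $H$ be a system of $K$ linear inequalities in $\mathbb R^d$. A query gives a linear objective and a constant number of further inequalities. It asks for an optimum subject to these, to $H$ and to the box $|x_i|\le K^c$, or for a report of infeasibility. If all coefficients are integers of absolute value at most $K^c$, then one can build in polynomial time a structure of size $O(K^{\lfloor(d+1)/3\rfloor+\varepsilon})$ that answers each query in time $O(K^\varepsilon)$.*

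*Proof.* Put $\kappa=\lfloor(d+1)/3\rfloor$, and let $\eta>0$ be small. We build a tree whose nodes are subsets of $H$, with root $H$. A node with at most $K^\eta$ constraints is a leaf and is its own *sample*.

For a larger node $H'$ we choose a sample of at most $K^\eta$ constraints such that every point satisfying the sample violates only $O(|H'|K^{-\eta}\log K)$ constraints of $H'$ [8]. The greedy hitting set algorithm finds one in polynomial time. Let $X$ be the set of vertices of the polytope defined by the sample and the box.

Represent a vertex $v$ by an integer vector $(qv,q)$ with $1\le q\le q_0=K^{O(1)}$. Represent a constraint $h\ge0$ by the coefficient vector of $2q_0h+1$. Their scalar product is nonpositive exactly if $h(v)<0$. Apply Theorem 1 with $D=d+1$ and $N=K^{O(1)}$, choosing the accuracy so that all loss factors are at most $K^{\eta^2}$. The members of $\mathcal S$ are the children of $H'$. The node stores its sample, its vertices, and for each vertex the list of children covering the constraints violated there.

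For large $K$ a child has at most $|H'|K^{-\eta/2}$ constraints, so the depth is at most $2/\eta$. By (b), the sum of $|H'|^\kappa$ over any level is at most $K^{\kappa+2\eta}$. This also bounds the number of nodes on that level. Each node needs storage $K^{O(\eta)}$, so the total is $K^{\kappa+O(\eta)}$.

We make optima unique by breaking ties lexicographically. The following algorithm is called with the query constraints, the box and the root.

ALGORITHM SOLVE$(G,\mathcal N)$.

Input: A list $G$ of constraints including the box, and a list $\mathcal N$ of nodes.

Output: The optimum subject to $G$ and all constraints of the nodes in $\mathcal N$, or "infeasible".

1. Add the samples of all nodes in $\mathcal N$ to $G$. If none of these nodes has children, solve the program with constraints $G$ directly and return the result.
2. Set $\mathcal N'=\emptyset$ and repeat Steps 2a and 2b $d+2$ times.

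   2a. Compute $x=\text{SOLVE}(G,\mathcal N')$. If this is infeasible, return "infeasible".

   2b. For each inner node in $\mathcal N$, write $x$ as a convex combination of at most $d+1$ of its vertices. Add the children listed for these vertices to $\mathcal N'$.
3. Return $x$.

A constraint violated at $x$ is violated at one of the chosen vertices. Hence Step 2b brings all violated constraints into the nodes of $\mathcal N'$. The correct output is determined by $G$ and at most $d+1$ further constraints. Whenever $x$ is not the correct output, it violates one of these that was not yet present. Thus $d+2$ repetitions suffice.

The recursion has bounded depth and branching. The lists grow by a factor $O(K^{\eta^2})$ per level, so their length is $O(K^{2\eta})$. Even if Steps 1 and 2b are done by enumeration, the query time is $K^{O(\eta)}$. Choosing $\eta$ small proves the theorem. □

THEOREM 4. *In the model of Section 1.1 one can build in polynomial time a structure of size $O(K^{\lceil n/3\rceil+\varepsilon})$ that*

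*(a) solves (ROL) for any convex polyhedron $R$ with $M$ facets in time $O(MK^\varepsilon)$,*

*(b) finds $f(x)$ and an index $i$ with $f_i(x)=f(x)$ in time $O(K^\varepsilon)$, for any point $x$ with polynomially bounded integer coordinates.*

*Proof.* Apply Theorem 3 with $d=n+1$ to the constraints $z\ge f_i(x)$. We have $\lfloor(n+2)/3\rfloor=\lceil n/3\rceil$.

The complement of $\operatorname{int}(R)$ is a union of $M$ closed halfspaces. For (a), minimize $z$ over each of them and take the best result. By Cramer's rule each minimum is attained in a box of polynomial size.

For (b), fix $x$ by $2n$ inequalities and minimize $z$. The last program solved in Step 1 contains a tight constraint $z\ge f_i(x)$, which gives the index. □

Taking $f_i(x)=2\langle p_i,x\rangle-\langle p_i,p_i\rangle$ in part (b), whose proof does not need $f$ to be bounded, gives the following.

COROLLARY. *For $K$ points $p_i\in\mathbb R^n$ and query points with polynomially bounded integer coordinates, exact Euclidean nearest neighbors can be found in time $O(K^\varepsilon)$ with storage $O(K^{\lceil n/3\rceil+\varepsilon})$, after polynomial preprocessing.*

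## 5. Conclusions

The number of faces of the cell subdivision does not determine the storage needed for fast restricted optimization. On polynomially bounded integer data, the constraints violated at a point can be covered by few stored sets with exponent $\lfloor(d+1)/3\rfloor$. For such covers this exponent is exact for every $d\ge2$. It is smaller than the classical one for $d=4$ and for all $d\ge6$.

Several questions remain open. The bound on the data limits the number of rounds in Theorem 2 and of branching steps in Lemma 4, and our proof does not extend to arbitrary real coefficients. We have not obtained logarithmic query time, nor preprocessing time close to the size of the structure. The latter would also speed up the solution of a single instance of (ROL) with many facets. Finally, Example 1 is a lower bound for covers only, and a matching bound for general data structures would be of interest.
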